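# Sharp Wasserstein Exponents for the Gaussian Process Limit of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a fully connected network of width $n$ with Gaussian weights approaches its Gaussian process limit as a random function. On a fixed nondegenerate set of inputs, the Wasserstein rate is known to be $1/n$. In function space, the known rates are $n^{-1/8}$ for deep networks and at best $n^{-1/2}$ for shallow ones. For the usual smooth activations, we determine the best exponent that holds for all depths, input dimensions and initialization variances. In the quadratic Wasserstein distance it equals $1$ for polynomial and sinusoidal activations, $0.9017\ldots$ for tanh, logistic, softplus and SiLU, and $0.7333\ldots$ for erf and GELU. The exponent is the same in $L^2$ and in every $C^k$ norm, and we compute it for every Wasserstein order $p\ge2$. The upper bounds transport the law of the network, which is a Gaussian mixture, along a piecewise linear path of covariances. The lower bounds show that a single rare neuron can rule out the rate $1/n$.

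## I. Introduction

A neural network with independent Gaussian weights converges to a Gaussian process as its width $n$ grows [1]–[3]. This limit underlies the kernel description of Bayesian networks and of networks at initialization. Its accuracy at finite width is commonly measured in a Wasserstein distance.

For finitely many inputs, Basteri and Trevisan [4] proved the rate $n^{-1/2}$. Favaro, Hanin, Marinucci, Nourdin and Peccati [5] obtained the optimal rate $1/n$ at one input. Trevisan [6] and Celli and Peccati [7] obtained it on a fixed finite set. These $1/n$ bounds assume invertible limiting covariance matrices, and their constants depend on the input set.

Less is known about the whole random function. Eldan, Mikulincer and Schramm [8] gave rates for one hidden layer and inputs on a sphere. In a similar setting, Klukowski [9] proved the rate $n^{-1/2}$ in $L^2$ for polynomial activations, and up to logarithms for erf. He suggested that this rate is sharp, and asked about other activations and about orders $p>2$. For deep networks, [5] gives $n^{-1/8}$ in $C^k$ for smooth activations, and [10] gives a dimension-dependent rate for Lipschitz ones.

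The closest recent work is by Wiederhold, Ayday and Ghoshdastidar [11]. They reach $n^{-1/2}$ in the supremum norm on any compact set, for one hidden layer and a polynomial activation. We know of no Wasserstein bound in function space that is faster than $n^{-1/2}$. This leaves open whether the rate $1/n$ survives the passage from finitely many inputs to functions.

We show that the answer depends on the behavior of the activation in the complex plane. Given its hidden layers the network is Gaussian, so its law is a Gaussian mixture. Coupling each component to the limit separately pays for the fluctuation of its covariance, which has order $n^{-1/2}$. We move all components together, so that this fluctuation cancels in the velocity of the mixture. Our contributions are the following.

1. We prove a transport bound for Gaussian mixtures on a Hilbert space that is of second order in the covariance fluctuation and needs no nondegeneracy.
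2. We show that the layer-to-layer covariance map is smooth relative to its own spectrum, so that depth does not degrade the exponent.
3. We obtain the rate $1/n$ in $C^k$ for a class of entire activations, and explicit exponents above $1/2$ for activations that are holomorphic on a sector.
4. We prove that these exponents are optimal for the entire class and for tanh, logistic, softplus, SiLU, erf and GELU.

Averaging conditional velocities with posterior weights is the basic device of flow matching [12], and is applied to Gaussian mixtures in [13], [14]. Rostami, Laleg-Kirati and Tembine [14] use affine fields along linearly interpolated and subdivided covariance paths. We use a triangular version of their field. Our normalization of covariances comes from the theory of random features [15]. Rare atoms are also known to produce unusual exponents for smoothed empirical measures [16].

*Organization of the paper.* Section II states the main theorem. Section III gives the mixture bound, Section IV treats the layer map, and Section V derives the upper bounds. Section VI proves the lower bounds. Sections VII and VIII summarize and conclude. Longer proofs are in the Appendix.

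*Notation.* Table I lists the recurring symbols. A covariance is a positive semidefinite trace-class operator. Constants $c,C>0$ may change from line to line. They never depend on the widths or on the resolution $\lambda\in(0,1]$.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\gamma_S$ | centered Gaussian law with covariance $S$ |
| $\mathbb E\gamma_S$ | mixture law, when $S$ is random |
| $g\otimes g$ | the operator $v\mapsto\langle g,v\rangle g$ |
| $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_{\rm HS}$ | trace norm and Hilbert–Schmidt norm |
| $\partial_g$ | derivative in the direction $g$ |
| $W_p^E$ | $p$-Wasserstein distance for the norm of $E$ |
| $W_p$ | the same distance for the Hilbert space $H$ |

## II. Problem Formulation and Main Result

### A. The network and its limit

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $r_0$ about the origin. Fix a depth $L\ge1$ and variances $C_W>0$, $C_b\ge0$. The widths are $n_0=d$, $n_1,\dots,n_L$ and $n_{L+1}=1$, and we set $n=\min_{1\le\ell\le L}n_\ell$. The network is $f=z^{(L+1)}$, where
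$$z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x))+b^{(\ell+1)}.$$
All parameters are independent centered Gaussians. The entries of $W^{(\ell)}$ have variance $C_W/n_{\ell-1}$, and those of $b^{(\ell)}$ have variance $C_b$. Throughout, $\sigma$ is smooth, and it and all its derivatives grow at most polynomially on $\mathbb R$.

Fix an integer $k\ge0$ and an integer $m>k+d/2$. We work in the Sobolev space $H=H^m(\mathcal X)$, which embeds in $C^k(\mathcal X)$. Let $S_0$ be the covariance of $z_1^{(1)}$, and define
$$S_\ell=C_b\,1\otimes1+\frac{C_W}{n_\ell}\sum_{i=1}^{n_\ell}\sigma(z_i^{(\ell)})\otimes\sigma(z_i^{(\ell)}),$$
$$\Phi(S)=C_b\,1\otimes1+C_W\int\sigma(h)\otimes\sigma(h)\,d\gamma_S(h).$$
Given the first $\ell$ layers, the functions $z_i^{(\ell+1)}$ are independent with law $\gamma_{S_\ell}$. Thus $f\sim\mathbb E\gamma_{S_L}$. The infinite-width limit is $G\sim\gamma_{\Phi^L(S_0)}$.

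### B. Two classes of activations

We write $\sigma\in\mathcal E$ if $\sigma$ is entire and $|\sigma(z)|\le C_\delta e^{\delta|z|^2}$ for every $\delta>0$. Examples are polynomials, $\sin u$ and $u+\sin^2u$.

For $0<\alpha\le\pi/2$, we write $\sigma\in\mathcal S_\alpha$ if the following holds. For every $\alpha'<\alpha$ there is $\eta>0$ such that $\sigma$ extends holomorphically, with polynomial growth, to the $\eta$-neighborhood of the double sector $\{\pm t:|\arg t|\le\alpha'\}$.

The class $\mathcal S_{\pi/2}$ contains $\tanh$, the logistic function $\varsigma(u)=(1+e^{-u})^{-1}$, softplus $\log(1+e^u)$ and SiLU $u\varsigma(u)$. The class $\mathcal S_{\pi/4}$ contains erf and GELU $\frac u2(1+\operatorname{erf}(u/\sqrt2))$.

For $\phi\in(0,\pi/2)$, put
$$\omega_0=\frac{2\phi}{\pi},\qquad \omega_1=\frac2\pi\int_0^\phi\Big(1-\frac{\cos^2\phi}{\cos^2\chi}\Big)^{2\alpha/\pi}d\chi. \tag{1}$$
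Both quantities increase continuously from $0$ to $1$ with $\phi$, and $\omega_1<\omega_0$. Given $p\ge2$, let $\phi_*$ be the unique angle at which
$$\omega_0+\tfrac p2\,\omega_1=1. \tag{2}$$
At that angle, define
$$\beta_p(\alpha)=\frac1p\Big(\frac1{\omega_1}-1\Big)=\frac{1-\omega_1}{2(1-\omega_0)}>\frac12. \tag{3}$$

For $\alpha=\pi/2$ we have $\omega_1=(2\phi-\sin2\phi)/\pi$, and for $\alpha=\pi/4$ we have $\omega_1=1-\cos\phi$. The first formula gives $\beta_p(\pi/2)=\frac12(1+\frac{\sin x}{x})$ with $x=\pi-2\phi_*$. Since $\omega_1$ decreases with $\alpha$, it follows that $\beta_p(\alpha)<1$ for every $\alpha$. Solving (2) for $p=2$ gives
$$\beta_2(\pi/2)=0.9017\ldots,\qquad\beta_2(\pi/4)=0.7333\ldots$$

### C. Main theorem

**Theorem 1 (Optimal exponents).** *Let $2\le p<\infty$.*

1. *If $\sigma\in\mathcal E$, then $W_p^{C^k}(f,G)\le C/n$. If in addition $\sigma$ is not constant and all hidden widths equal $n$, then $W_1^{C^0}(f,G)\ge c/n$ for large $n$.*
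2. *If $\sigma\in\mathcal S_\alpha$ and $\beta<\beta_p(\alpha)$, then $W_p^{C^k}(f,G)\le Cn^{-\beta}$.*
3. *Let $L=1$ and $C_b=0$. If $\sigma$ is tanh, logistic, softplus or SiLU and $\beta>\beta_p(\pi/2)$, then $W_p^{L^2}(f,G)\ge n^{-\beta}$ for large $n$. The same holds for erf and GELU with $\beta>\beta_p(\pi/4)$, provided $C_Wr_0^2/d$ exceeds a threshold depending only on $\beta$ and $p$.*

The constants depend on $\sigma,d,L,r_0,C_W,C_b,k,p$ and $\beta$.

## III. How Close Is a Gaussian Mixture to a Gaussian?

We measure perturbations relative to a covariance $K$ at resolution $\lambda$. With $R_{K,\lambda}=(K+\lambda I)^{-1/2}$, define
$$|g|_{K,\lambda}=\|R_{K,\lambda}g\|,\qquad \|E\|_{K,\lambda}=\|R_{K,\lambda}ER_{K,\lambda}\|_1,\qquad \mathcal N_K(\lambda)=1+\|K\|_{K,\lambda}.$$
The ideal property of the trace norm gives
$$K+\lambda I\preceq a(K'+\lambda'I)\quad\Longrightarrow\quad\|E\|_{K',\lambda'}\le a\|E\|_{K,\lambda}. \tag{4}$$
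In particular, $\|E\|_{K,\lambda}$ grows as $\lambda$ decreases. Put $\lambda_j=4^{-j}$.

**Theorem 2 (Second-order mixture bound).** *For $p\ge2$ there are $c_p,C_p>0$, depending only on $p$, with the following property. Let $K$ be a covariance and $S$ a random covariance on a separable Hilbert space. Let $J\ge0$ be a bounded random integer such that $\|S-K\|_{K,\lambda_J}\le c_p$ almost surely, and put $D_j=(S-K)\mathbf 1_{\{J\ge j\}}$. Then*
$$
\begin{aligned}
W_p(\mathbb E\gamma_S,\gamma_K)\le{}& C_p\sqrt{1+\|K\|}\sum_{j\ge0}\sqrt{\lambda_j}\,\Big(\|\mathbb ED_j\|_{K,\lambda_j}+\mathbb E\|D_j\|_{K,\lambda_j}^2\Big)\\
&+C_p\Big(\mathbb E\big[(\lambda_J\,\mathcal N_K(\lambda_J))^{p/2}\big]\Big)^{1/p}.
\end{aligned}\tag{5}
$$

*Proof.* See Appendix A. ∎

In the sum, the fluctuation enters only through its mean and its square. Each component is followed down to its own resolution $\lambda_J$, and the last term pays for the remaining directions.

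## IV. The Layer Map at a Fixed Resolution

We use three standard facts for integers $r\ge m$ [17], [18]. The space $H^r$ is an algebra. The $i$-th singular value of the embedding $H^r\hookrightarrow H$ is $O(i^{-(r-m)/d})$. Finally,
$$\|\sigma(h)\|_{H^r}\le C\max_{i\le r}\|\sigma^{(i)}(h)\|_\infty\,(1+\|h\|_{H^r})^r. \tag{6}$$
Hence $h\mapsto\sigma(h)$ is a smooth map on $H$ whose derivatives grow at most polynomially.

Write $\operatorname{Tr}_rS=\int\|h\|_{H^r}^2d\gamma_S$. A family $\mathcal B$ of covariances is *bounded* if $\sup_{S\in\mathcal B}\operatorname{Tr}_rS<\infty$ for every $r$. The empirical version of $\Phi(S)$ is
$$\widehat S=C_b\,1\otimes1+\frac{C_W}n\sum_{i=1}^n\sigma(h_i)\otimes\sigma(h_i),\qquad h_i\ \text{independent with law }\gamma_S.$$

**Lemma 1 (Bounded families).** *Every moment of $\operatorname{Tr}_r\widehat S$ is bounded by a polynomial in $\operatorname{Tr}_rS$, uniformly in $n$. If $\mathcal B$ is bounded, then:*

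1. *The convex hull of $\mathcal B$ and the image $\Phi(\mathcal B)$ are bounded.*
2. *Uniformly over $S\in\mathcal B$, the eigenvalues of $S$ decay faster than any power, and $\mathcal N_S(\lambda)\le C_\epsilon\lambda^{-\epsilon}$ for every $\epsilon>0$.*
3. *For every $M\ge1$ there is a bounded family $\mathcal B'$ with $\mathbb P(\widehat S\notin\mathcal B')\le n^{-M}$ for all $S\in\mathcal B$ and all $n$.*

*Proof.* Up to a constant, $\operatorname{Tr}_r\widehat S$ is an average of independent copies of $C_W\|\sigma(h)\|_{H^r}^2$. The moment bound and item 1 follow from (6) and the equivalence of Gaussian moments. Item 2 follows by factoring $S$ through the embedding $H^r\hookrightarrow H$ with $r$ large.

For item 3, Rosenthal's inequality gives $\mathbb P(\operatorname{Tr}_r\widehat S>C_r+t)\le C_{r,M}\,n^{-M}t^{-2M}$. Choose $t=t_r$ so that this is at most $2^{-r}n^{-M}$, and sum over $r$. ∎

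In particular, uniformly on bounded families,
$$\int|\sigma(h)|_{\Phi(S),\lambda}^2\,d\gamma_S\le C_W^{-1}\mathcal N_{\Phi(S)}(\lambda)\le C_\epsilon\lambda^{-\epsilon}. \tag{7}$$

**Lemma 2 (Relative smoothness).** *Let $\Psi=\Phi^\ell$ with $\ell\ge0$, let $\mathcal B$ be bounded, and let $\epsilon>0$. For $S\in\mathcal B$ there is a bounded linear map $\mathcal L_S$ on self-adjoint trace-class operators such that, for all $\lambda$,*
$$\|\mathcal L_SE\|_{\Psi(S),\lambda}\le C\lambda^{-\epsilon}\|E\|_{S,\lambda}. \tag{8}$$
*If moreover $S+E\in\mathcal B$ and $\|E\|_{S,\lambda}\le c\lambda^\epsilon$, then*
$$\|\Psi(S+E)-\Psi(S)-\mathcal L_SE\|_{\Psi(S),\lambda}\le C\lambda^{-\epsilon}\|E\|_{S,\lambda}^2. \tag{9}$$
*The constants are uniform over $\mathcal B$.*

*Proof.* See Appendix B. ∎

The resolution is the same on both sides of (8) and (9). This is why the exponents in Theorem 1 do not depend on the depth.

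## V. Explicit Rates Under a Moment Condition

By (7), the normalized feature $|\sigma(h)|_{\Phi(S),\lambda}$ always has a small second moment. Its higher moments determine the rate.

**Proposition 1 (From moments to rates).** *Let $p\ge2$, $\beta\in[1/2,1]$ and $q=1+p\beta$. Suppose that there is $\theta\in[0,p/2)$ such that, uniformly on every bounded family,*
$$\int|\sigma(h)|_{\Phi(S),\lambda}^{2q}\,d\gamma_S(h)\le C\lambda^{-\theta}\qquad(0<\lambda\le1). \tag{10}$$
*Then $W_p(f,G)\le Cn^{-\beta}$.*

*Proof.* See Appendix C. ∎

**Lemma 3 (Moments of analytic features).** *Let $q\ge1$.*

1. *If $\sigma\in\mathcal E$, then (10) holds for every $\theta>0$.*
2. *If $\sigma\in\mathcal S_\alpha$ and $\phi$ is an angle with $q\omega_1<1$, then (10) holds for every $\theta>q(1-\omega_0)$.*

*Proof.* See Appendix D. ∎

*Proof of the upper bounds in Theorem 1.* It suffices to bound $W_p$ in $H$. For $\sigma\in\mathcal E$, apply Proposition 1 with $\beta=1$.

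For $\sigma\in\mathcal S_\alpha$, we may assume $1/2\le\beta<\beta_p(\alpha)$. Take $\phi=\phi_*$. By (3), $q=1+p\beta<1/\omega_1$. By (2), $q(1-\omega_0)=\frac p2q\omega_1<\frac p2$. Lemma 3 therefore gives (10) with some $\theta<p/2$. ∎

## VI. Lower Bounds via Rare Neurons

### A. The rate $1/n$ cannot be improved

A lower bound of this order at one input appears in [5]. We give a short proof of the version stated in Theorem 1(1).

Fix $x\in\mathcal X\setminus\{0\}$, and let $v_\ell$ be the variance of $h(x)$ under $\gamma_{S_\ell}$. Since $\mathbb E\cos(\sqrt{2t}f(x))=\mathbb Ee^{-tv_L}$,
$$\operatorname{Var}(e^{-v_L})=\mathbb E\cos(2f(x))-\big(\mathbb E\cos(\sqrt2f(x))\big)^2.$$
The right side vanishes when $f$ is replaced by $G$. Hence $\operatorname{Var}(e^{-v_L})\le5W_1^{C^0}(f,G)$.

Given $v_{L-1}=v$, the variable $v_L-C_b$ is the average of $n$ independent copies of $Y=C_W\sigma(\sqrt vZ)^2$, with $Z$ standard normal. Expanding its Laplace transform gives
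$$\operatorname{Var}(e^{-v_L}\mid v_{L-1}=v)=e^{-2(C_b+\mathbb EY)}\frac{\operatorname{Var}Y}{n}+O(n^{-2}),$$
locally uniformly in $v$. Here $\operatorname{Var}Y>0$ for $v>0$, because $\sigma$ is continuous and not constant. By the law of large numbers, $v_{L-1}$ converges in probability to a positive constant. The law of total variance now gives the bound $c/n$. ∎

### B. The exponent $\beta_p(\alpha)$ cannot be improved

We use a linear functional that has very small variance under the limit but responds strongly to a neuron with a large weight.

**Lemma 4 (An extremal functional).** *Let $\sigma$ be one of the six activations in Theorem 1(3), with its angle $\alpha$, and take $\phi=\phi_*$. There is $y_*>0$ such that $u_*=\omega_0-\omega_1y_*$ satisfies $y_*\ge1-u_*$ and the following holds.*

*Let $\delta>0$ be small. Let $\rho>0$ be arbitrary if $\alpha=\pi/2$, and let $\rho\ge\delta^{-1/2}$ if $\alpha=\pi/4$. For every small enough $\lambda$ there is a linear functional $\mathcal F$ on $C^2[-\rho,\rho]$, of norm at most $C$, such that $a(w)=\mathcal F(\sigma(w\,\cdot))$ satisfies, for standard normal $w$,*
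$$\mathbb Ea(w)^2\le\lambda^{1-3\delta},\qquad\mathbb P\big(a(w)^2\ge\lambda^{u_*+\delta}\big)\ge\lambda^{y_*}. \tag{11}$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 1(3).* Restrict the network to a coordinate axis and rescale the input. It becomes
$$f(x)=\sqrt{C_W/n}\sum_{i=1}^nZ_i\,\sigma(w_ix),\qquad|x|\le\rho=r_0\sqrt{C_W/d},$$
where the $Z_i$ and $w_i$ are independent standard normals. By (2),
$$1-u_*=\omega_1(p/2+y_*)>0. \tag{12}$$
Define $\lambda$ by $n=\lambda^{-(1-u_*-5\delta)}$, and put $t^2=C_W\lambda^{u_*+\delta}/n=C_W\lambda^{1-4\delta}$.

Since $n\lambda^{y_*}\le1$, with probability at least $n\lambda^{y_*}/2$ some neuron satisfies $a(w_i)^2\ge\lambda^{u_*+\delta}$. On this event, $\mathcal F(f)$ is conditionally Gaussian with variance at least $t^2$. In contrast, $\mathcal F(G)$ is Gaussian with variance at most $t^2\lambda^\delta$. Thus the $1$-Lipschitz function $\psi(u)=(|u|-t)_+$ satisfies
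$$\mathbb E\psi(\mathcal F(f))^p\ge c\,n\lambda^{p/2+y_*},\qquad\mathbb E\psi(\mathcal F(G))^p\le Ce^{-\lambda^{-\delta}/2}.$$
Applying Minkowski's inequality under any coupling gives, for large $n$,
$$W_p^{C^2}(f,G)^p\ge c\,n^{\,1-(p/2+y_*)/(1-u_*-5\delta)}.$$
By (12), the exponent tends to $1-1/\omega_1=-p\beta_p(\alpha)$ as $\delta\to0$.

It remains to pass to $L^2(\mathcal X)$. For every $\epsilon>0$, Sobolev interpolation gives an $r$ with $\|g\|_{C^2}\le C\|g\|_{L^2}^{1-\epsilon}\|g\|_{H^r}^\epsilon$. The $H^r$ moments of $f$ and $G$ are bounded by Lemma 1. Hölder's inequality then gives $W_p^{C^2}(f,G)\le C\,W_p^{L^2}(f,G)^{1-\epsilon}$. Taking $\delta$ and $\epsilon$ small completes the proof. ∎

## VII. Regime Map

Call $\beta$ *valid* for $\sigma$ if $W_p^{C^k}(f,G)=O(n^{-\beta})$ for all $d,L,r_0,C_W,C_b$. Table II gives the supremum of the valid exponents. It does not depend on $k$, and by the interpolation argument above it is unchanged if $C^k$ is replaced by $L^2$.

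**Table II. Optimal exponents, with decimals rounded.**

| Activation | Exponent | $p=2$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|
| nonconstant polynomial, sine | $1$ | $1$ | $1$ | $1$ |
| tanh, logistic, softplus, SiLU | $\beta_p(\pi/2)$ | $0.902$ | $0.845$ | $1/2$ |
| erf, GELU | $\beta_p(\pi/4)$ | $0.733$ | $0.699$ | $1/2$ |

The upper bounds restrict to every finite subset of $\mathcal X$, in the maximum norm. Their constants do not depend on the number of inputs or on the conditioning of the kernel matrix.

In the last two rows, optimality is witnessed by networks with one hidden layer and no bias. A particular deeper or biased network may converge faster, and we do not determine its individual rate. Nonsmooth activations such as ReLU and non-Gaussian weights are not covered.

## VIII. Conclusion

For the usual smooth activations, wide Gaussian networks of every depth approach their limit in function space strictly faster than $n^{-1/2}$. The finite-dimensional rate $1/n$ persists for polynomial and sinusoidal activations. It fails in general for tanh and GELU, where the optimal exponent is determined by the harmonic measure of a slit in a sector. A natural next question is the exact rate of a given deep architecture with biases.

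## Appendix

### A. Proof of Theorem 2

*Step 1: a density estimate.* Let $\gamma$ be a finite-dimensional standard Gaussian law. For symmetric $B$ with $\|B\|_{\rm HS}\le1/2$, put $r_B=d\gamma_{I+B}/d\gamma$ and $\tilde B=B(I+B)^{-1}$. Then
$$2\log r_B(z)=\big(z^\top\tilde Bz-\operatorname{Tr}\tilde B\big)+\big(\operatorname{Tr}\tilde B-\log\det(I+B)\big).$$
The first bracket has $L^s(\gamma)$ norm at most $Cs\|B\|_{\rm HS}$ for all $s\ge1$. The second is $O(\|B\|_{\rm HS}^2)$. Hence $\int\exp(|\log r_B|/(C\|B\|_{\rm HS}))\,d\gamma\le2$ for an absolute constant $C$. Using $|e^y-1|\le|y|e^{|y|}$, we can choose $c_p\le1/4$ so that $\|B\|_{\rm HS}\le2c_p$ implies
$$\|r_B^{-1}\|_{L^{2p}(\gamma)}\le2,\qquad\|r_B-1\|_{L^{4p}(\gamma)}\le C_p\|B\|_{\rm HS}. \tag{13}$$

*Step 2: splitting the path.* Let $\Pi_j$ be the spectral projector of $K$ for $[\lambda_j,\infty)$. It has finite rank. Put $\Pi_{-1}=0$, $Q_j=\Pi_j-\Pi_{j-1}$, and
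$$A_j=K^{-1/2}\Pi_j(S-K)\Pi_jK^{-1/2},\qquad\Sigma_j=K+\Pi_{j\wedge J}(S-K)\Pi_{j\wedge J},\qquad\mu_j=\mathbb E\gamma_{\Sigma_j}.$$
Then $\mu_{-1}=\gamma_K$. Since $K+\lambda_jI\preceq2K$ on the range of $\Pi_j$,
$$\|A_j\|_{\rm HS}\le2\|S-K\|_{K,\lambda_j},\qquad\big\|\mathbb E[A_j\mathbf 1_{\{J\ge j\}}]\big\|_{\rm HS}\le2\|\mathbb ED_j\|_{K,\lambda_j}. \tag{14}$$

*Step 3: one segment.* Each of $\mu_{j-1}$ and $\mu_j$ is the product of a mixture on the range of $\Pi_j$ with the same Gaussian law on its complement. It suffices to transport the first factors.

In the coordinates $z=K^{-1/2}x$, interpolate the component covariances linearly as $I+B_t$, where
$$B_t=(1-t)A_{(j-1)\wedge J}+tA_{j\wedge J},\qquad0\le t\le1.$$
We have $\|B_t\|_{\rm HS}\le\|A_{j\wedge J}\|_{\rm HS}\le2c_p$. Also $\dot B_t=\Gamma+\Gamma^\top$, where
$$\Gamma=\mathbf 1_{\{J\ge j\}}\,Q_jA_j\big(\Pi_{j-1}+\tfrac12Q_j\big).$$
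A linear field $Mz$ changes a Gaussian covariance $\Sigma$ at the rate $M\Sigma+\Sigma M^\top$. So the field $\Gamma(I+B_t)^{-1}z$ solves the continuity equation for $\gamma_{I+B_t}$. This is the affine field of [14], with the symmetric half of $\dot B_t$ replaced by a triangular half.

By linearity, the mixture $\bar r_t\gamma$, where $\bar r_t=\mathbb Er_{B_t}$, solves the continuity equation with velocity
$$u_t=F_t/\bar r_t,\qquad F_t(z)=\mathbb E\big[r_{B_t}(z)\,\Gamma(I+B_t)^{-1}z\big].$$
Decompose the flux as
$$F_t(z)=(\mathbb E\Gamma)z+\mathbb E\big[(r_{B_t}(z)-1)\Gamma(I+B_t)^{-1}z\big]-\mathbb E\big[\Gamma B_t(I+B_t)^{-1}\big]z.$$
Use (13), Hölder's inequality, and $\|Mz\|_{L^s(\gamma)}\le C_s\|M\|_{\rm HS}$. They give
$$\|F_t\|_{L^{2p}(\gamma)}\le C_p\Big(\|\mathbb E\Gamma\|_{\rm HS}+\mathbb E\big[\mathbf 1_{\{J\ge j\}}\|A_j\|_{\rm HS}^2\big]\Big).$$
Jensen's inequality gives $\bar r_t^{\,2-2p}\le\mathbb Er_{B_t}^{2-2p}$. By Cauchy–Schwarz and (13),
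$$\int|u_t|^p\bar r_t\,d\gamma=\int|F_t|^p\,\bar r_t^{\,1-p}\,d\gamma\le C_p\|F_t\|_{L^{2p}(\gamma)}^p.$$

Along a narrowly continuous solution of the continuity equation, $W_p$ is at most the time integral of the $L^p$ norm of the velocity [19, Thm. 8.3.1]. In the original coordinates the velocity is $K^{1/2}u_t$. It lies in the range of $Q_j$, and $\|K^{1/2}Q_j\|\le2\sqrt{(1+\|K\|)\lambda_j}$. Together with (14), this bounds $W_p(\mu_{j-1},\mu_j)$ by the $j$-th term of the sum in (5).

*Step 4: the remaining directions.* For large $j$ we have $\mu_j=\mathbb E\gamma_{\Sigma_J}$. Given $(S,J)$, draw $X\sim\gamma_S$ and $X'\sim\gamma_K$ independently. The vector $\Pi_JX+(I-\Pi_J)X'$ has law $\gamma_{\Sigma_J}$, and it differs from $X$ by a centered Gaussian vector. Since $I-\Pi_J\preceq2\lambda_JR_{K,\lambda_J}^2$, the second moment of this difference is
$$\operatorname{Tr}\big((I-\Pi_J)(S+K)\big)\le2\lambda_J\big(2\|K\|_{K,\lambda_J}+c_p\big)\le4\lambda_J\mathcal N_K(\lambda_J).$$
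The equivalence of Gaussian moments gives the last term of (5). The triangle inequality completes the proof. ∎

### B. Proof of Lemma 2

The case $\ell=0$ is trivial. We first treat $\Psi=\Phi$. By Lemma 1 we may assume that $\mathcal B$ is convex.

*Step 1: derivatives of the normalized feature.* Let $F(h)=R_{\Phi(S),\lambda}\sigma(h)$. We claim that for $0\le i\le4$ and every $\epsilon>0$,
$$\|\partial_{g_1}\cdots\partial_{g_i}F\|_{L^2(\gamma_S)}\le C\lambda^{-\epsilon}\prod_{l=1}^i|g_l|_{S,\lambda}. \tag{15}$$
For $i=0$ this is (7). For every order $i$, (6) gives the crude bound
$$\|\partial_{g_1}\cdots\partial_{g_i}F\|_{L^2(\gamma_S)}\le C_i\lambda^{-1/2}\prod_{l=1}^i\|g_l\|. \tag{16}$$

By polarization, it suffices to prove (15) when all directions equal one vector $g$ with $|g|_{S,\lambda}=1$. Write $g=g'+g''$, where $g'=S(S+\lambda I)^{-1}g$. Then $\|g''\|\le\sqrt\lambda$, and $g'=S^{1/2}e$ with $\|e\|\le1$. In the expansion of $\partial_g^iF$, every term containing $g''$ is $O(1)$ by (16).

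For the remaining term we may scale so that $\|e\|=1$. Then $h\sim\gamma_S$ can be written as $Zg'+h^\perp$, with $Z$ standard normal and independent of $h^\perp$. Expand $F$ in normalized Hermite polynomials of $Z$, and let $a_l$ be the squared $L^2$ norm of the $l$-th coefficient. Then
$$\|\partial_{g'}^iF\|_{L^2}^2=\sum_l l(l-1)\cdots(l-i+1)\,a_l.$$
For $r>i$, splitting the sum at any $l_0\ge2r$ gives
$$\|\partial_{g'}^iF\|_{L^2}^2\le l_0^i\|F\|_{L^2}^2+2^rl_0^{\,i-r}\|\partial_{g'}^rF\|_{L^2}^2.$$
Take $r\ge4+1/\epsilon$ and $l_0=2r\lambda^{-\epsilon}$. By (7) and (16), the right side is at most $C\lambda^{-5\epsilon}$. Since $\epsilon$ is arbitrary, (15) follows.

*Step 2: derivatives of $\Phi$.* Diagonalizing $R_{S,\lambda}ER_{S,\lambda}$ gives
$$E=\sum_le_l\,g_l\otimes g_l,\qquad|g_l|_{S,\lambda}=1,\qquad\sum_l|e_l|=\|E\|_{S,\lambda}.$$
The operator $\Delta_E=\sum_le_l\partial_{g_l}^2$ is the contraction of the second derivative with $E$, so it depends only on $E$, and linearly. For $i=1,2$, put
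$$\Phi_i(S;E)=2^{-i}C_W\int\Delta_E^i\big(\sigma(h)\otimes\sigma(h)\big)\,d\gamma_S(h).$$
Apply the Leibniz rule, the identity $\|u\otimes v\|_1=\|u\|\|v\|$, Cauchy–Schwarz and (15). After renaming $\epsilon$,
$$\|\Phi_i(S;E)\|_{\Phi(S),\lambda}\le C\lambda^{-\epsilon}\|E\|_{S,\lambda}^i. \tag{17}$$
This proves (8) with $\mathcal L_SE=\Phi_1(S;E)$.

*Step 3: the remainder.* Let $K_t=\Phi(S+tE)$ for $0\le t\le1$. Apply Gaussian integration by parts to $\sqrt{1-t}\,h+\sqrt t\,h'$, where $h\sim\gamma_S$ and $h'\sim\gamma_{S+E}$ are independent. This gives $\dot K_t=\Phi_1(S+tE;E)$ and $\ddot K_t=\Phi_2(S+tE;E)$.

We compare the norms along the path, as in the theory of self-concordance [20]. If $c\le1/2$, then (4) gives $\|E\|_{S+tE,\lambda}\le2\|E\|_{S,\lambda}$. For small $c$, (17) then implies $\dot K_t\preceq(\log2)(K_t+\lambda I)$. Grönwall's inequality gives $K_t+\lambda I\preceq2(K_0+\lambda I)$. By (4) and (17),
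$$\|\ddot K_t\|_{K_0,\lambda}\le C\lambda^{-\epsilon}\|E\|_{S,\lambda}^2.$$
Taylor's formula yields (9).

*Step 4: iteration.* Suppose that $\Psi$ and $\Phi$ satisfy the lemma with exponent $\epsilon$. If $\|E\|_{S,\lambda}\le c\lambda^{3\epsilon}$ with $c$ small, then $E'=\Psi(S+E)-\Psi(S)$ satisfies $\|E'\|_{\Psi(S),\lambda}\le C\lambda^{-\epsilon}\|E\|_{S,\lambda}$. So (9) applies to $\Phi$ at $\Psi(S)$ with perturbation $E'$. It follows that $\Phi\circ\Psi$ satisfies the lemma with the composed linear map and exponent $3\epsilon$. Induction on $\ell$ completes the proof. ∎

### C. Proof of Proposition 1

Note that $q\ge2$ and $\beta\theta/(q-1)=\theta/p<1/2$. Choose $\epsilon>0$ so small that
$$\kappa:=\frac{\theta}{q-1}+5\epsilon\quad\text{satisfies}\quad\kappa\beta<\frac{1-\epsilon}2. \tag{18}$$
Put $b_\lambda=\lambda^{-\kappa}/n$. In Steps 1 and 2, $S$ ranges over a bounded family, and we write
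$$\bar S=\Phi(S),\qquad\xi=\widehat S-\bar S,\qquad x_\lambda=\|\xi\|_{\bar S,\lambda}.$$

*Step 1: sampling error.* We show that for every fixed $c_0>0$,
$$\lambda^{-2\epsilon}\,\mathbb Ex_\lambda^2\le Cb_\lambda,\qquad\mathbb P(x_\lambda>c_0\lambda^\epsilon)\le Cb_\lambda^{q-1},\qquad\mathbb P(x_1>c_0)\le Cn^{-2p}. \tag{19}$$

Let $\mathcal H$ be $H^r$ with the Hilbert norm $\|g\|_{\mathcal H}^2=|g|_{\bar S,\lambda}^2+\|g\|_{H^r}^2$. The map $T=R_{\bar S,\lambda}:\mathcal H\to H$ has $i$-th singular value at most $\min\{1,C\lambda^{-1/2}i^{-(r-m)/d}\}$. Fix $r$ so large that $\|T\|_{\rm HS}\le C\lambda^{-\epsilon}$.

Let $V_i$ be the centered version of $C_W\sigma(h_i)\otimes\sigma(h_i)$, formed as an operator on $\mathcal H$, and let $\bar V$ be their average. Then $R_{\bar S,\lambda}\xi R_{\bar S,\lambda}=T\bar VT^*$, so
$$x_\lambda\le C\lambda^{-\epsilon}\|\bar V\|_{\rm HS}.$$
By (7) and (10), $\mathbb E\|V_1\|_{\rm HS}\le C\lambda^{-\epsilon}$ and $\mathbb E\|V_1\|_{\rm HS}^q\le C\lambda^{-\theta}$. Hölder's inequality gives
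$$v:=\mathbb E\|V_1\|_{\rm HS}^2\le C\lambda^{-\epsilon-\theta/(q-1)}.$$
Since $\mathbb E\|\bar V\|_{\rm HS}^2=v/n$, the first bound in (19) follows.

For $s\ge2$, Rosenthal's inequality for centered i.i.d. variables in a Hilbert space [21] states that
$$\mathbb E\|\bar V\|^s\le C_s\big((v/n)^{s/2}+n^{1-s}\,\mathbb E\|V_1\|^s\big).$$
At $\lambda=1$ all moments of $V_1$ are bounded, and $s=4p$ gives the third bound.

The second bound follows by taking $t=c\lambda^{2\epsilon}$ in the Fuk–Nagaev type estimate
$$\mathbb P(\|\bar V\|>t)\le Cn^{1-q}t^{-q}\,\mathbb E\|V_1\|^q+C\Big(\frac v{nt^2}\Big)^{q-1}.$$
To prove this estimate we may assume $v\le nt^2/2$. Discard each $V_i$ whose norm exceeds $nt$. The probability that any is discarded is at most the first term, and the mean moves by at most $v/(nt)\le t/2$. Now apply Rosenthal's inequality with $s=2(q-1)\ge q$ to the recentered variables.

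*Step 2: one random layer.* Let $\Psi$ be a fixed iterate of $\Phi$, and let $K=\Psi(\bar S)$. We show that
$$W_p\big(\mathbb E\gamma_{\Psi(\widehat S)},\gamma_K\big)\le Cn^{-\beta}. \tag{20}$$
Take $\mathcal B'$ from Lemma 1 with $M=2p$, enlarged to contain every $\bar S$. By Lemma 2 we can fix $c_0$ so that, whenever $\widehat S\in\mathcal B'$ and $x_\lambda\le c_0\lambda^\epsilon$, the bound (9) applies and
$$\|\Psi(\widehat S)-K\|_{K,\lambda}\le C\lambda^{-\epsilon}x_\lambda\le c_p. \tag{21}$$

Write $b_j=b_{\lambda_j}$, and let $j_*$ be the first index with $b_j\ge1$. Since $\kappa<1$, we have $b_j\le4$ for $j\le j_*$. The events
$$\mathcal G_j=\{\widehat S\in\mathcal B',\ x_{\lambda_j}\le c_0\lambda_j^\epsilon\},\qquad0\le j\le j_*,$$
decrease with $j$. By (19),
$$\mathbb P(\mathcal G_0^c)\le Cn^{-2p},\qquad\mathbb P(\mathcal G_j^c)\le Cb_j^{q-1}\le Cb_j.$$

On $\mathcal G_0$, let $J$ be the last index for which $\mathcal G_j$ holds. On $\mathcal G_0^c$, replace $\Psi(\widehat S)$ by $K$ and set $J=j_*$. By Cauchy–Schwarz and the moment bounds of Lemma 1, this replacement costs at most $C\,\mathbb P(\mathcal G_0^c)^{1/(2p)}\le C/n$ in $W_p$.

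Theorem 2 now applies, with $D_j=(\Psi(\widehat S)-K)\mathbf 1_{\mathcal G_j}$ for $j\le j_*$. By (19) and (21), $\mathbb E\|D_j\|_{K,\lambda_j}^2\le Cb_j$. Since $\mathbb E\mathcal L_{\bar S}\xi=0$, Lemma 2 and Cauchy–Schwarz give
$$\|\mathbb ED_j\|_{K,\lambda_j}\le C\lambda_j^{-\epsilon}\Big(\mathbb E\big[x_{\lambda_j}\mathbf 1_{\mathcal G_j^c}\big]+\mathbb Ex_{\lambda_j}^2\Big)\le Cb_j.$$
As $b_j\le Cb_j^\beta$, the sum in (5) is at most $Cn^{-\beta}\sum_j\lambda_j^{1/2-\kappa\beta}$.

Next, $\mathbb P(J=j)\le Cb_j^{p\beta}$ for every $j\le j_*$. For $j<j_*$ this follows from the bound on $\mathbb P(\mathcal G_{j+1}^c)$, and for $j=j_*$ it follows from $b_{j_*}\ge1$. Therefore
$$\mathbb E(\lambda_J\mathcal N_K(\lambda_J))^{p/2}\le Cn^{-p\beta}\sum_j\lambda_j^{\,p((1-\epsilon)/2-\kappa\beta)}.$$
Both series converge by (18). This proves (20).

*Step 3: all layers.* Let $\nu_\ell=\mathbb E\gamma_{\Phi^{L-\ell}(S_\ell)}$. Then $\nu_0$ is the law of $G$, and $\nu_L$ is the law of $f$. By Lemma 1, one fixed bounded family contains all the $S_\ell$ with probability at least $1-Ln^{-2p}$.

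Condition on $S_{\ell-1}$. If it lies in this family, apply (20) with sample size $n_\ell$ and $\Psi=\Phi^{L-\ell}$. The exceptional event costs at most $C/n$, as in Step 2. Convexity of $W_p^p$ gives $W_p(\nu_{\ell-1},\nu_\ell)\le Cn^{-\beta}$. Summing over $\ell$ completes the proof. ∎

### D. Proof of Lemma 3

Only small $\lambda$ needs an argument. Put $\Lambda=\log(1/\lambda)$ and
$$a(h)=\sqrt\lambda\,R_{\Phi(S),\lambda}\,\sigma(h).$$
This is $\sigma(h)$ followed by a linear contraction. The left side of (10) equals $\lambda^{-q}\mathbb E\|a(h)\|^{2q}$, and (7) reads
$$\mathbb E\|a(h)\|^2\le\lambda^{1-o(1)}. \tag{22}$$
Here and below, $o(1)$ tends to zero with $\lambda$, uniformly on the bounded family.

Hypercontractivity [22] states that $\|P\|_{L^{2q}}\le(2q-1)^{l/2}\|P\|_{L^2}$ for a polynomial $P$ of degree at most $l$ in Gaussian variables. It holds for Hilbert-valued $P$ as well, because the Mehler kernel is positive. For any random vector $A$, it implies
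$$\|A\|_{L^{2q}}\le(2q-1)^{l/2}\big(\|A\|_{L^2}+2\|A-P\|_{L^{2q}}\big). \tag{23}$$

#### 1) Entire activations

By Cauchy's estimate, the $j$-th Taylor coefficient of $\sigma$ is at most $C_\delta(2e\delta/j)^{j/2}$ in modulus. Since $H$ is an algebra, $(\mathbb E\|h^j\|^{2q})^{1/(2q)}\le(C\sqrt j)^j$. So for small $\delta$, the Taylor polynomial of degree $l$ approximates $\sigma(h)$ in $L^{2q}$ within $C_\delta(C\sqrt\delta)^l$, where $C$ does not depend on $\delta$.

Given $\epsilon>0$, take $l=\lceil\epsilon\Lambda\rceil$, and choose $\delta$ so that $C\sqrt\delta\le e^{-1/\epsilon}$. The approximation error is then $O(\lambda)$. By (22) and (23), $\mathbb E\|a(h)\|^{2q}\le\lambda^{q-O(\epsilon)-o(1)}$. This proves item 1.

#### 2) Activations holomorphic on a sector

Since $\omega_1$ is continuous in $\alpha$, we may decrease $\alpha$ slightly while keeping $q\omega_1<1$. Then $\sigma$ is holomorphic, with polynomial growth, on a uniform neighborhood of the closed double sector.

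By Cauchy's estimates and (6), there are constants $\eta,b>0$ with the following property. For real $g\in H$, for $|\arg t|\le\alpha$, and for complex $y$ with $\|y\|\le\eta$, the vector $\sigma(tg+y)$ is holomorphic in $(t,y)$ and
$$\|\sigma(tg+y)\|\le C(1+|t|\|g\|)^b. \tag{24}$$
We take $b$ large enough that $\|\sigma(g)\|\le C(1+\|g\|)^b$ for all real $g$.

*Step 1: a few large coordinates.* Let $(s_i,e_i)$ be the eigenpairs of $S$ in decreasing order. Put $N=\lceil\sqrt\Lambda\rceil$ and $\varepsilon=\Lambda^{-2}$. For $z\in\mathbb R^N$ and independent standard normals $Z_i$, define
$$g(z)=\sqrt{1-\varepsilon^2}\sum_{i\le N}\sqrt{s_i}\,z_ie_i,\qquad h'=\varepsilon\sum_{i\le N}\sqrt{s_i}\,Z_ie_i+\sum_{i>N}\sqrt{s_i}\,Z_ie_i.$$
If $z$ is standard normal and independent of $h'$, then $g(z)+h'\sim\gamma_S$. By Lemma 1, $\mathbb E\|h'\|^2\le C\Lambda^{-4}$. For fixed $z$, set
$$V(z)=\mathbb E\big[\|a(g(z)+h')\|^2\,\mathbf 1_{\{\|h'\|\le\eta\}}\big].$$
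The Gaussian law with mean $\sqrt{1-\varepsilon^2}\,z$ and covariance $\varepsilon^2I_N$ has density at most $\varepsilon^{-N}e^{|z|^2/2}$ relative to the standard one. Since $\varepsilon^{-N}=\lambda^{-o(1)}$, (22) gives
$$V(z)\le\lambda^{1-o(1)}e^{|z|^2/2}\qquad\text{for all }z. \tag{25}$$

*Step 2: propagation along a ray.* Fix $z$, and consider the Hilbert-valued holomorphic function
$$t\mapsto a(tg(z)+h')\,\mathbf 1_{\{\|h'\|\le\eta\}},$$
with values in $L^2$ of the law of $h'$. Divide it by $C(1+|z|)^b(1+t)^b$, where $C\ge1$ is large, and call the result $A(t)$. By (24), $\log\|A(t)\|^2$ is subharmonic and nonpositive on the sector. By (25), it is at most $-(1-o(1))\Lambda+t^2|z|^2/2$ for $t>0$.

Remove from the sector the slit $0<t\le(\sin\phi)^{2\alpha/\pi}$. The map $\zeta=(t^{\pi/\alpha}-\sin^2\phi)^{1/2}$ sends the remaining domain onto the right half-plane, and sends $t=1$ to $\cos\phi$. Parametrize the boundary by $\zeta=i\cos\phi\tan\chi$, with $|\chi|<\pi/2$. Harmonic measure from $\cos\phi$ is then $d\chi/\pi$. The slit corresponds to $|\chi|<\phi$, where
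$$t^2=\Big(1-\frac{\cos^2\phi}{\cos^2\chi}\Big)^{2\alpha/\pi}.$$
By (1), the slit has harmonic measure $\omega_0$, and the integral of $t^2$ over it is $\omega_1$. A subharmonic function that is bounded above is at most the Poisson integral of its boundary values [23]. Evaluating at $t=1$ gives
$$V(z)\le C(1+|z|)^{2b}\,\lambda^{\omega_0-o(1)}\,e^{\omega_1|z|^2/2}. \tag{26}$$

*Step 3: the small coordinates.* Fix a real $g$, and let $P(y)$ be the Taylor polynomial of degree $l$ of $y\mapsto a(g+y)$. By (24) and Cauchy's estimate, its term of degree $j$ has norm at most $C(1+\|g\|)^b(\|y\|/\eta)^j$. For every real $y$,
$$\|a(g+y)-P(y)\|\le C(1+\|g\|+\|y\|)^b\,(2\|y\|/\eta)^{l+1}.$$
For $\|y\|\le\eta/2$, this follows by summing the tail of the series. For larger $y$, it follows by bounding $a$ and $P$ separately.

Take $l=\lceil\Lambda/\log\Lambda\rceil$, $g=g(z)$ and $y=h'$. By Gaussian moment bounds, the error in $L^{2q}$ is at most
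$$C(1+|z|)^b(C\sqrt l\,\Lambda^{-2})^{l+1}\le C(1+|z|)^b\lambda.$$
Also $\mathbb P(\|h'\|>\eta)\le2e^{-c\Lambda^4}$, and $(2q-1)^{l/2}=\lambda^{-o(1)}$. Thus (23) and (26) give, for fixed $z$,
$$\mathbb E\|a(g(z)+h')\|^{2q}\le(1+|z|)^{2qb}\,\lambda^{q\omega_0-o(1)}\,e^{q\omega_1|z|^2/2}.$$
Since $q\omega_1<1$, integrating over a standard normal $z$ costs a factor $C^N=\lambda^{-o(1)}$. Hence $\mathbb E\|a(h)\|^{2q}\le\lambda^{q\omega_0-o(1)}$, which proves item 2. ∎

### E. Proof of Lemma 4

We construct a Green potential, discretize it into a Blaschke product as in weighted potential theory [24], and then realize that product by a functional of the activation.

*Step 1: the potential.* Let $\Omega=\{y\ne0:|\arg y|<2\alpha\}$, and define
$$
\begin{array}{llll}
\alpha=\pi/2:&\tau=\tfrac12,&y_0=\tfrac12,&\Theta(s)=\tfrac1\pi\big[s-(1-s^2)\arctan s\big],\\[3pt]
\alpha=\pi/4:&\tau=1,&y_0=\tfrac2\pi,&\Theta(s)=\tfrac2\pi\big[s-\arctan s\big].
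\end{array}
$$
The map $s=((y/y_0)^{2\tau}-1)^{1/2}$ sends $\Omega\setminus(0,y_0]$ onto the right half-plane. The two sides of the slit correspond to the segment between $-i$ and $i$. Set
$$U(y)=\operatorname{Re}\big(1-y+\Theta(s)\big).$$
In the two cases, respectively, $U$ equals
$$\tfrac1\pi\operatorname{Re}\big[s+(1-s^2)\operatorname{arccot}s\big],\qquad\tfrac2\pi\operatorname{Re}\big[\operatorname{arccot}s+s-\sqrt{1+s^2}\big]. \tag{27}$$
These formulas show that $U$ is bounded, and that it tends to zero at infinity and at every point of $\partial\Omega\setminus\{0\}$. The derivative $\Theta'(s)$ equals, respectively,
$$\frac2\pi\Big(s\arctan s+\frac{s^2}{1+s^2}\Big),\qquad\frac2\pi\,\frac{s^2}{1+s^2}.$$

On the slit $\Theta$ is purely imaginary, so $U$ extends continuously there with value $1-y$. Since $\Theta'(s)>0$ for $s>0$, we have $U(y)\ge1-y$ for all $y>0$.

Since $\Theta'(i\eta)<0$ for $0<|\eta|<1$, the function $\operatorname{Re}\Theta$ has a local maximum at every point of $(0,y_0)$. So $U$ is superharmonic there. It is harmonic off the slit, and the single point $y_0$ is removable. By its boundary behavior, the greatest harmonic minorant of $U$ is zero. The Riesz decomposition [23] therefore gives a positive Radon measure $\nu$ on $(0,y_0]$ with
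$$U(y)=\int g(y,v)\,d\nu(v),\qquad g(y,v)=\log\left|\frac{y^\tau+v^\tau}{y^\tau-v^\tau}\right|.$$

Let $y_*=y_0(\sin\phi_*)^{-1/\tau}>y_0$, which corresponds to $s=\cot\phi_*$. Substituting in (27) gives $U(y_*)=\omega_0-\omega_1y_*=u_*$. In particular, $y_*\ge1-u_*$.

*Step 2: discretization.* As $M\to\infty$, the continuous functions $\int_{[1/M,y_0]}\min\{g(y,v),M\}\,d\nu(v)$ increase to $U$. By Dini's theorem the convergence is uniform on $[\delta,1]$.

Fix a large $M$, and approximate $\nu$ on $[1/M,y_0]$ weakly by finitely many atoms $v_i$ of equal mass $1/l$. The function $g(y_*,\cdot)$ is continuous on this interval. We can therefore arrange that $\tilde U=l^{-1}\sum_ig(\cdot,v_i)$ satisfies
$$\tilde U(y)\ge1-y-\delta\quad(y\ge\delta),\qquad\tilde U(y)\le u_*+\delta\quad(y\in\mathcal I).$$
Here $\mathcal I\subset[y_*-\delta/2,\,y_*+\delta/2]$ is an interval of positive length. None of these choices depends on $\lambda$.

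With $\Lambda=\log(1/\lambda)$, put
$$B(y)=\frac1{(1+y^\tau)^2}\prod_i\Big(\frac{y^\tau-v_i^\tau}{y^\tau+v_i^\tau}\Big)^{\lceil\Lambda/(2l)\rceil}.$$
This function is holomorphic on $\Omega$, real on $(0,\infty)$, and bounded in modulus by $(1+|y|^{2\tau})^{-1}$. Moreover,
$$B(y)^2\le\lambda^{1-y-\delta}\quad(y\ge\delta),\qquad B(y)^2\ge c\lambda^{u_*+\delta}\quad(y\in\mathcal I). \tag{28}$$

*Step 3: realization.* We construct $\mathcal F$, with norm bounded independently of $\lambda$, such that for some $j\in\{1,2\}$ and uniformly in $w$,
$$\mathcal F(\sigma(w\,\cdot))=w^j\Big[B\Big(\delta+\frac{w^2}{2\Lambda}\Big)+O(\lambda)\Big]. \tag{29}$$
Write $h(x)=\sigma(wx)$.

*Case $\alpha=\pi/2$.* For softplus, $h'(x)=w\varsigma(wx)$. For SiLU, $\int_0^1h'(tx)\,dt=w\varsigma(wx)$. Also $2\varsigma(2u)-2\varsigma(0)=\tanh u$. So for all four activations, a fixed bounded map from $C^2[-\rho,\rho]$ to $C^1[0,\rho/2]$ sends $h$ to $w^{j-1}\tanh(wx)$. It suffices to treat $\tanh$ with a functional that is bounded on $C^1[0,\rho/2]$.

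Let $\psi(u)=8u/(4u^2+\pi^2)$, and let $\mu$ be the Möbius function. The partial fraction expansion of $\tanh$ and Möbius inversion give the absolutely convergent identities
$$\tanh u=\sum_{i\ \mathrm{odd}}\frac1i\,\psi\Big(\frac ui\Big),\qquad\psi(u)=\sum_{i\ \mathrm{odd}}\frac{\mu(i)}i\tanh\Big(\frac ui\Big).$$
Thus the functional $h\mapsto\sum_{i\ \mathrm{odd}}\frac{\mu(i)}i\,(h(x/i)-h(0))$ has norm at most $Cx$ on $C^1$, and it sends $\tanh(w\,\cdot)$ to $\psi(wx)$.

For $u\ge\delta$, take $x=\pi/(2\sqrt{2\Lambda u})$, which is at most $\rho/2$ when $\lambda$ is small. Rescaling the functional gives one of norm at most $C/u$ whose value is
$$\frac{w}{u+w^2/(2\Lambda)}.$$
Cauchy's formula on the slit plane $\Omega$ gives
$$B(y)=\int_0^\infty\frac{\varrho(u)}{y+u}\,du,\qquad\varrho\text{ real},\qquad|\varrho(u)|\le\frac1{\pi(1+u)}.$$
Integrate the functionals with parameter $u+\delta$ against $\varrho(u)\,du$. This yields (29) with no error term and with norm at most $C_\delta$.

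*Case $\alpha=\pi/4$.* For erf, $h'(x)$ is a constant multiple of $we^{-w^2x^2}$. For GELU, $\int_0^1th''(tx)\,dt=(h(x)/x)'$ is a constant multiple of $w^2e^{-w^2x^2/2}$. Since $\rho\ge\delta^{-1/2}$, the functions $w^je^{-uw^2/(2\Lambda)}$ with $0\le u\le\Lambda/\delta$ are realized by uniformly bounded functionals.

The function $B$ lies in the Hardy space of the right half-plane and is integrable on its boundary. The Paley–Wiener theorem gives
$$B(y)=\int_0^\infty e^{-uy}\varrho(u)\,du,\qquad\varrho\text{ real},\qquad|\varrho|\le\tfrac12.$$
Integrate the functionals against $e^{-\delta u}\varrho(u)\,du$ over $[0,\Lambda/\delta]$. The omitted part of the integral is at most $\lambda/\delta$, which proves (29).

*Step 4: the two estimates.* By (28) and (29), for small $\lambda$,
$$\mathbb Ea(w)^2\le2\,\mathbb E\big[w^{2j}\min\{1,\lambda^{1-2\delta}e^{w^2/2}\}\big]+C\lambda^2\le C\Lambda^3\lambda^{1-2\delta}\le\lambda^{1-3\delta}.$$
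The middle inequality follows by splitting the expectation at $|w|=\sqrt{2\Lambda}$.

The event $\delta+w^2/(2\Lambda)\in\mathcal I$ contains an interval of values of $w$ whose length is of order $\sqrt\Lambda$. On it, $w^2/2\le(y_*-\delta/2)\Lambda$. So for small $\lambda$ the event has probability at least $\lambda^{y_*}$. On this event $w^2$ has order $\Lambda$, and (28) and (29) give $a(w)^2\ge\lambda^{u_*+\delta}$. This proves (11). ∎
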